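# OPTIMAL FINITE HORIZON POLICIES OF CONSTRAINED MARKOV DECISION PROCESSES CAN BE ROBUSTLY CHAOTIC AND HARD TO COMPUTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the optimal policies of a finite constrained Markov Decision Process depend on the horizon. Our models have one binding constraint and one state that offers a choice, between two actions. They have positive transition probabilities, a strictly feasible policy, and a unique optimal stationary policy for the infinite horizon. Their optimal values converge as the horizon grows. We show that their exactly optimal decisions can behave badly, in ways that survive all small changes of the data.

For each discount factor in $[1/2,1)$ and each $0<\epsilon<1/2$ we construct an open set of three-state models. In almost every one of them, the optimal probability of a given first action comes within $\epsilon$ of each point of $[0,1]$ at infinitely many horizons.

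For each rational discount factor in that range, and with the horizon in binary, it is PSPACE-hard to tell whether this probability is at most $\epsilon$ or at least $1-\epsilon$. This holds even when the answer is the same for all models within distance $N^{-6}$ of the given $N$-state model. Without the constraint, such a promise makes the problem solvable in polynomial time.

Finally, for the class of models studied we find the leading term of the error in the value, for discounted and for average costs. On certain open sets its coefficient has a dense set of corners.

## INTRODUCTION

Altman and Shwartz [4] studied the sensitivity of finite constrained Markov Decision Processes (MDPs), assuming ergodicity and strict feasibility. For changes in the discount factor, the transitions and the costs, they proved that the optimal values converge. The optimal stationary policies converge too, provided the limiting Linear Program has a unique solution. For a growing horizon, their Theorem 6.1 gives convergence of the discounted values and a construction of nearly optimal policies. Altman [2, 3] extended this approximation theory to average costs and countable state spaces.

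It is natural to ask whether uniqueness also makes the optimal first decision settle down as the horizon grows. Without constraints it does. By Shapiro's turnpike theorem [14], a unique optimal stationary policy supplies the optimal first action for every long discounted horizon; see Feinberg and He [10] for recent bounds. Tseng [15] used stability of this kind to solve long horizon problems.

Irregular behavior is known in the unconstrained case. Optimal decision rules need not become periodic (Bather [7]; see also [9]). Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [5] proved that finding an optimal first action is EXPTIME-complete when the horizon is written in binary. At a fixed discount factor, however, such phenomena require actions that are tied in the infinite horizon problem, and a small change of the costs removes the ties.

A constraint changes this. The optimal stationary policy may then randomize, and the actions it mixes are tied for the Lagrangian cost (Beutler and Ross [8]). When the data move, the multiplier moves with them and the tie remains. The purpose of this paper is to show that one such tie can carry chaotic dynamics, and even arbitrary polynomial space computations, on open sets of models. To our knowledge, neither phenomenon was known to survive arbitrary small perturbations of a finite discounted MDP.

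After describing the model in Section 1, we derive in Section 2 the recursion that breaks the tie, and with it the leading error term of the value. Section 3 shows how the recursion determines the first decision, and how to build a model around a prescribed recursion. In Section 4 we take the recursion to be a tent map. For discount factors in $[1/2,1)$, this shows that convergence of the first decision cannot be added to [4, Theorem 6.1], even for almost every model. Section 5 shows that the leading error term cannot in general be obtained from a finite Linear Program. Section 6 contains the hardness result.

## 1. THE CONSTRAINED PROBLEM

### 1.1 The model

The states are $1,\dots,N$, and the initial state is $X_0=1$. Actions $0$ and $1$ are available in state 1, and only action $0$ elsewhere. A *model* is a tuple $M=(\beta,\{P_{xay}\},c,d,V)$. It consists of a discount factor $0<\beta\le1$, transition probabilities, two instantaneous costs and a bound.

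The distance between two models with the same states is the largest difference between corresponding entries. Open sets and Lebesgue measure refer to the space of all such tuples. Thus every number in a model may be perturbed, as long as the rows of transition probabilities sum to one.

Policies may be randomized and may depend on the history. Put
$$B_t=\sum_{s=0}^t\beta^s,\qquad \omega_t=\frac{\beta^{t+1}}{B_t},\qquad C^t_\beta(u)=\frac1{B_t}\,E^u\sum_{s=0}^t\beta^sc(X_s,A_s),$$
and define $D^t_\beta(u)$ from $d$ in the same way. As in [4], $COP^t_\beta$ is the problem of minimizing $C^t_\beta(u)$ subject to $D^t_\beta(u)\le V$. Upper limits as $t\to\infty$ define the problem $COP_\beta$, so $\beta=1$ gives the average cost. The optimal values are $C^t_\beta$ and $C_\beta$.

Write
$$p_s(u)=P^u(A_s=1),\qquad F_t(u)=\frac1{B_t}\sum_{s=0}^t\beta^sp_s(u).$$
We call $p_0(u)$ the *first decision* of $u$.

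Let $P$ be the transition matrix of action 0, and let $\Delta$ be the row vector $\Delta_y=P_{11y}-P_{10y}$. The first unit vector is $\mathbf e_1$, the vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm.

### 1.2 The assumptions

Suppose that all transition probabilities are positive. The linear system
$$g_c\mathbf 1+h_c=c(\cdot,0)+\beta Ph_c,\qquad h_c(1)=0$$
then has a unique solution for each $0<\beta\le1$, and this solution is continuous in the model. With $a_c=c(1,1)-c(1,0)+\beta\Delta h_c$, every available pair $(x,a)$ satisfies
$$c(x,a)=g_c+a_c1[a=1]+h_c(x)-\beta\sum_yP_{xay}h_c(y).\tag{1.1}$$
Define $g_d,h_d,a_d$ likewise. Let $\bar F$ be the limit of $F_t$ under the policy that always uses action 1 in state 1. Our models will satisfy the following open condition.

**B1:** All transition probabilities are positive, $a_c<0<a_d$, and $F^*:=(V-g_d)/a_d$ lies in $(0,\bar F)$.

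**Lemma 1.1:** *Under B1, every stationary policy gives an irreducible aperiodic chain, and $COP_\beta$ has a strictly feasible policy. It has exactly one optimal stationary policy, and $C_\beta=g_c+a_cF^*$.*

**Proof:** The first claim follows from positivity. By [4, Theorems 2.4–2.6], stationary policies suffice, and they correspond to the probability vectors $z$ with
$$\sum_az(y,a)-\beta\sum_{x,a}z(x,a)P_{xay}=(1-\beta)1[y=1]\quad\text{for all }y.$$
Their costs are $z\cdot c$ and $z\cdot d$. By (1.1) these equal $g_c+a_cz(1,1)$ and $g_d+a_dz(1,1)$.

The coordinate $z(1,1)$ takes the value $0$, which is strictly feasible, and the value $\bar F$. By convexity it takes the value $F^*$, and $z$ is optimal exactly when $z(1,1)=F^*$. Two such vectors differ by a row vector $z'$, supported on action 0, with $z'=\beta z'P$ and $z'\mathbf 1=0$. Hence $z'=0$. ■

Thus B1 implies assumptions A1′ and A2 of [4], and uniqueness in the Linear Program $LP(\beta)$ used there. We ask three questions.

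(i) Does the optimal first decision converge as $t\to\infty$, at least for almost every model?

(ii) What is the leading term of $C^t_\beta-C_\beta$, and how does it depend on the data?

(iii) Is the optimal first decision easy to find when it is insensitive to the data?

## 2. THE TIE-BREAKING RECURSION

Assume B1, and let $\lambda=-a_c/a_d>0$. By (1.1), all policies have the same infinite horizon cost for $c+\lambda d$. A finite horizon leaves a terminal term, which decides between them. Define
$$\Phi w(x)=\min_a\sum_yP_{xay}w(y),\qquad\text{that is,}\qquad \Phi w=Pw+\min(0,\Delta w)\,\mathbf e_1,$$
and put
$$w_0=-(h_c+\lambda h_d),\qquad w_{n+1}=\Phi w_n,\qquad q_n=\Delta w_n,\qquad \sigma_n=1[q_n<0].$$
Such recursions over tied actions are familiar from the asymptotic theory of value iteration [9]. The map $\Phi$ is monotone and concave, and it commutes with the addition of constants.

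**Lemma 2.1:** *Under B1, for every policy $u$ and horizon $t$,*
$$D^t_\beta(u)-V=a_d\big(F_t(u)-F^*\big)-\omega_tE^uh_d(X_{t+1}),\tag{2.1}$$
$$C^t_\beta(u)-C_\beta=\lambda\big(V-D^t_\beta(u)\big)+\omega_tE^uw_0(X_{t+1}),\tag{2.2}$$
$$E^uw_0(X_{t+1})=w_{t+1}(1)+\sum_{s=0}^t|q_{t-s}|\,\mathrm{err}_s(u),\tag{2.3}$$
*where $\mathrm{err}_s(u)=P^u(X_s=1,\ A_s\ne\sigma_{t-s})$.*

**Proof:** Sum (1.1) along the process with weights $\beta^s$. The terms in $h_c$ telescope and $h_c(X_0)=0$, so
$$C^t_\beta(u)=g_c+a_cF_t(u)-\omega_tE^uh_c(X_{t+1}).$$
The same identity for $d$ is (2.1). Add $\lambda$ times the identity for $d$ to that for $c$. Since $g_c+\lambda g_d=C_\beta+\lambda V$, the result is (2.2).

The definition of $\Phi$ gives
$$E^uw_{t-s}(X_{s+1})=E^uw_{t-s+1}(X_s)+|q_{t-s}|\,\mathrm{err}_s(u).$$
Summing over $0\le s\le t$ proves (2.3). ■

**Theorem 2.2:** *Assume B1, with $0<\beta\le1$. Then $w_n\to\kappa\mathbf 1$ for some number $\kappa=\kappa(M)$, and*
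$$C^t_\beta=C_\beta+\big(\kappa+o(1)\big)\,\omega_t\qquad(t\to\infty).$$

**Proof:** Let $p_{\min}$ be the smallest transition probability. The intervals $[\min w_n,\max w_n]$ are nested, and each step multiplies their length by at most $1-p_{\min}$. So $w_n\to\kappa\mathbf 1$. By (2.2) and (2.3), every feasible $u$ has $C^t_\beta(u)-C_\beta\ge\omega_tw_{t+1}(1)$. This gives the lower bound.

For the upper bound fix $n$. For $i=0,1$, let $u^i$ use action $i$ in state 1 at times $s\le t-n$, and action $\sigma_{t-s}$ at later times. Under either policy,
$$Ew_0(X_{t+1})=Ew_n(X_{t+1-n})\le\max w_n.$$
As $t\to\infty$ we have $F_t(u^0)\to0$, $F_t(u^1)\to\bar F$ and $\omega_t\to0$. By (2.1), $D^t_\beta(u^0)<V<D^t_\beta(u^1)$ for large $t$.

Some mixture of the two policies therefore meets the constraint with equality. (As usual, a mixture can be replaced by a Markov policy with the same state-action marginals [3].) By (2.2), $C^t_\beta-C_\beta\le\omega_t\max w_n$ for large $t$. Now let $n\to\infty$. ■

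The error is thus $(\kappa+o(1))(1-\beta)\beta^{t+1}$ under discounting, and $(\kappa+o(1))/(t+1)$ for the average cost.

## 3. THE FIRST DECISION

### 3.1 Reading the recursion

When $|q_n|$ decreases quickly, (2.3) shows that the cheapest time to depart from the actions $\sigma_{t-s}$ is $s=0$. The first decision is then used to balance the constraint, and so it records the actions that follow it.

Fix $\beta_0\in[1/2,1)$ and $0<\epsilon<1/2$. Choose $L$ with $\beta_0^L\le\epsilon/8$, and set
$$m=\Big(1-\frac\epsilon2\Big)\frac{1-\beta_0}{\beta_0}\in(0,1),\qquad v=1-\frac\epsilon4.$$
For a word $b\in\{0,1\}^L$ put
$$\pi(b)=v-m\sum_{s=1}^L\beta_0^sb_s.$$
Since $\beta_0\ge1/2$, the infinite sums $\sum_{s\ge1}\beta_0^sb_s$ with $b_s\in\{0,1\}$ fill the interval $[0,\beta_0/(1-\beta_0)]$. Consequently,
$$\text{every }\gamma\in[0,1]\text{ is within }3\epsilon/8\text{ of some }\pi(b).\tag{3.1}$$
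The word of zeros serves for $\gamma=1$, and the word of ones for $\gamma=0$.

For $\delta>0$ consider the following open condition.

**B2:** All transition probabilities are positive, and each of the numbers
$$|\beta-\beta_0|,\quad \max_{x,a}|P_{xa1}-m|,\quad |a_c+1|,\quad |a_d-1|,\quad \|h_d\|,\quad |F^*-(1-\beta_0)v|$$
is less than $\delta$.

**Lemma 3.1:** *There is $\delta\in(0,1/L)$, depending on $\beta_0,\epsilon,L$ but not on $N$, for which B2 implies B1 and the following holds. Assume B2, $t\ge1/\delta$, and*
$$|q_t|<\delta\min\{1,|q_{t-1}|,\dots,|q_{t-L}|\}.\tag{3.2}$$
*Then $COP^t_\beta$ has an optimal policy, and every optimal policy $u^*$ satisfies*
$$\big|p_0(u^*)-\pi(\sigma_{t-1},\dots,\sigma_{t-L})\big|\le\epsilon/2.$$

**Proof:** In this proof $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $N$, the model, the policy and $t\ge1/\delta$. Since $\bar F\ge1-\beta$ and $0<v<1$, B2 implies B1 for small $\delta$. Also $\lambda=1+o(1)$.

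Put $S(u)=\sum_{s=0}^t\beta^sp_s(u)$. By (2.1),
$$\frac{B_t}{a_d}\big(D^t_\beta(u)-V\big)=S(u)-v+o(1).\tag{3.3}$$
Under every policy, $|P^u(X_s=1)-m|<\delta$ for $s\ge1$.

Let $u^p$ have first decision $p$ and use action $\sigma_{t-s}$ in state 1 at each time $s\ge1$. Then $S(u^0)\le1-\epsilon/2+o(1)$ and $S(u^1)\ge1$. For small $\delta$, (3.3) gives $D^t_\beta(u^0)<V<D^t_\beta(u^1)$. Hence $D^t_\beta(u^p)=V$ for some $p$. The problem is therefore feasible, and an optimal policy exists by compactness.

Compare any optimal $u^*$ with $u^p$, using (2.2) and (2.3). We obtain
$$\lambda\big(V-D^t_\beta(u^*)\big)+\omega_t\sum_{s=0}^t|q_{t-s}|\,\mathrm{err}_s(u^*)\le\omega_t|q_t|.$$
All terms on the left are nonnegative, and $\omega_t\le1$. So (3.2) gives $V-D^t_\beta(u^*)=o(1)$, and $\mathrm{err}_s(u^*)\le\delta$ for $1\le s\le L$.

The first fact and (3.3) give $S(u^*)=v+o(1)$. The second gives $p_s(u^*)=m\sigma_{t-s}+o(1)$ for $1\le s\le L$. The terms of $S(u^*)$ with $s>L$ are nonnegative, and their sum is at most $\beta_0^L+o(1)$. Solving for $p_0(u^*)$, we find that it differs from $\pi(\sigma_{t-1},\dots,\sigma_{t-L})$ by at most $\epsilon/8+o(1)$. ■

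From now on $\delta$ is fixed as in Lemma 3.1.

### 3.2 Models with a prescribed recursion

For $w\in\mathbb R^N$, let $\hat w\in\mathbb R^{N-1}$ have entries $w(x)-w(N)$. Suppose we are given two $(N-1)\times(N-1)$ matrices $G^0,G^1$ that differ only in the first row, and an initial vector $\hat w$. Represent this vector by the $w$ with $w(1)=0$.

Let $\nu_1=m$, and $\nu_y=(1-m)/(N-1)$ for $y>1$. For $x,y<N$ and available actions $a$, put
$$P_{xay}=\nu_y+\rho G^a_{xy},\qquad P_{xaN}=\nu_N-\rho\sum_{y<N}G^a_{xy}.$$
Let the transition law from state $N$ be $\nu$. Here $\rho>0$ is small enough to make all entries positive. Complete the model by
$$\beta=\beta_0,\qquad V=(1-\beta_0)v,\qquad d(x,a)=1[a=1],$$
$$c(x,a)=-1[a=1]-w(x)+\beta_0\sum_yP_{xay}w(y).$$
We call this the *base model*. Comparison with (1.1) gives
$$a_c=-1,\quad a_d=1,\quad h_d=0,\quad F^*=V,\quad w_0=w.$$
So B2 holds when $\rho\max_{x,a}|G^a_{x1}|<\delta$. The recursion becomes
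$$\hat w_{n+1}=\rho\min\big(G^0\hat w_n,\,G^1\hat w_n\big),\tag{3.4}$$
with the minimum taken in each coordinate.

## 4. SENSITIVITY IN THE HORIZON

Take $N=3$, $1.95<\mu<2$, and the base model with
$$G^0=\begin{pmatrix}-\mu&1\\0&1\end{pmatrix},\qquad G^1=\begin{pmatrix}\mu&1\\0&1\end{pmatrix},\qquad \hat w=\begin{pmatrix}0\\1\end{pmatrix}.$$
For a nearby model, keep the numbers $\mu,\rho$ fixed and set
$$z=\frac{\Delta w}{2\mu\rho},\qquad r=w(2)-w(3).$$
In the base model $(z,r)=\hat w$. So in all nearby models $(z,r)$ are coordinates on $\mathbb R^3$ modulo constants. Since $\min(0,q)=(q-|q|)/2$, the recursion takes the form
$$r_{n+1}=\rho(\alpha_1r_n+\alpha_2z_n),\qquad z_{n+1}=\rho(\alpha_3r_n+\alpha_4z_n-\alpha_5|z_n|).$$
The $\alpha_i$ depend only on the transition probabilities, and do so continuously. In the base model they are $(1,0,1,0,\mu)$. With $\xi_n=z_n/r_n$ we have
$$\xi_{n+1}=f(\xi_n),\qquad f(\xi)=\frac{\alpha_3+\alpha_4\xi-\alpha_5|\xi|}{\alpha_1+\alpha_2\xi},\qquad q_n=2\mu\rho\,r_n\xi_n.\tag{4.1}$$

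Fix $1<\theta<1/(\mu-1)$ and let $I=[-\theta,\theta]\subset[-2,2]$. The map $1-\mu|\xi|$ of the base model sends $I$ into its interior. Hence all models in some neighborhood of the base model satisfy
$$\begin{gathered}\tfrac12<r_0<2,\qquad |\xi_0|<\theta,\qquad \alpha_5>1,\qquad \tfrac12<\alpha_1+\alpha_2\xi<2\ \text{ on }I,\\ f(I)\subset I,\qquad f^2(0)<0<f(0),\\ f'>1.9\ \text{ on }[-\theta,0),\qquad f'<-1.9\ \text{ on }(0,\theta].\end{gathered}\tag{4.2}$$
Here $f^n$ is the $n$th iterate. In particular $0<r_{n+1}\le2\rho r_n$ for all $n$.

The persistence of chaos in such maps is well known [6]. The next lemma is the classical argument for slopes above $\sqrt2$ (cf. [16]).

**Lemma 4.1:** *Assume (4.2), and let $I_0=[f^2(0),f(0)]$. If $J\subset I$ is an interval of length $|J|\ge8\,(1.34)^{-n}$, then $f^n(J)\supset I_0$.*

**Proof:** Let $J_k=f^{2k}(J)$. Applying $f$ multiplies the length of an interval by at least $1.9$ if the interval avoids $0$, and by at least $1.9/2$ otherwise. Thus $|J_{k+1}|\ge1.805|J_k|$, unless both $J_k$ and $f(J_k)$ contain $0$.

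Since $|I|\le4$, this exceptional case occurs for some $k$ with $1.805^k|J|\le4$. The hypothesis on $|J|$ then gives $2k+2\le n$. For this $k$ we have $f(J_k)\supset[0,f(0)]$, and so $J_{k+1}\supset I_0$. Finally, $f(I_0)\supset I_0$ because $I_0\supset[0,f(0)]$. ■

We need a perturbation that leaves the infinite horizon problem untouched. Let $k=(0,1,1)$, and let $M_\tau$ be the model $M$ with $c$ replaced by
$$c_\tau(x,a)=c(x,a)+\tau\Big(\beta\sum_yP_{xay}k(y)-k(x)\Big).$$
Its distance from $M$ is at most $|\tau|$. The change replaces $h_c$ by $h_c-\tau k$ and preserves $g_c$ and $a_c$. Therefore *every policy has the same infinite horizon costs in $M_\tau$ as in $M$*.

The change also preserves $f$ and $r_0$, while $w_0$ becomes $w_0+\tau k$. Since $\Delta k=-\Delta_1=-2\rho\alpha_5$, the initial point $\xi_0(\tau)$ is a nonconstant affine function of $\tau$.

Say that a model *decides $\gamma$ at horizon $t$* if $COP^t_\beta$ has an optimal policy and every optimal policy $u$ satisfies $|p_0(u)-\gamma|\le\epsilon$.

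**Theorem 4.2:** *Let $\beta_0\in[1/2,1)$ and $0<\epsilon<1/2$. There are an integer $n_0\ge1$ and an open set $\mathcal O$ of three-state models, all satisfying B1 and including one with discount factor $\beta_0$, such that:*

*(i) For every $M\in\mathcal O$, every sufficiently large $t$, and every sequence $\gamma_0,\gamma_1,\dots$ in $[0,1]$, there is $\tau$ with $|\tau|\le(3/4)^t$ such that $M_\tau$ decides $\gamma_j$ at horizon $t+jn_0$ for all $j\ge0$.*

*(ii) Lebesgue almost every $M\in\mathcal O$ decides each $\gamma\in[0,1]$ at infinitely many horizons. In particular, for such $M$, no choice of optimal policies makes the first decision converge.*

**Proof:** Let $f_*(\xi)=1-2|\xi|$. It maps each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. So for each $b\in\{0,1\}^L$ there is $\xi\in(-1,1)$ such that, for $1\le s\le L$, the point $f_*^{L-s}(\xi)$ is negative if $b_s=1$ and positive if $b_s=0$.

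By continuity there are $\zeta\in(0,1)$ and nondegenerate compact intervals $J_b\subset[-1+3\zeta,1-\zeta]$ with the following property. If $f:I\to I$ is uniformly within $\zeta$ of $f_*$ and $\xi\in J_b$, then the points $f^{L-s}(\xi)$ have these same signs and have modulus at least $\zeta$. These choices depend only on $L$. For such $f$ we also have $f(0)\ge1-\zeta$ and $f^2(0)\le-1+3\zeta$, so $J_b\subset I_0$.

Choose $\mu$ with $2(2-\mu)<\zeta$. Then choose $\rho<\delta\zeta/16$, small enough for positivity. Let $\mathcal O$ be an open neighborhood of the base model on which B2 and (4.2) hold and $|f-f_*|<\zeta$ on $I$.

Suppose that $M\in\mathcal O$, $t\ge1/\delta$ and $\xi_{t-L}\in J_b$. By (4.1), for $1\le s\le L$,
$$\sigma_{t-s}=b_s,\qquad \frac{|q_t|}{|q_{t-s}|}\le\frac{2(2\rho)^s}{\zeta}<\delta,\qquad |q_t|\le16\rho<\delta.$$
Thus Lemma 3.1 applies. Given $\gamma$, choose a word $b(\gamma)$ as in (3.1). We have shown:
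$$\text{if }t\ge1/\delta\text{ and }\xi_{t-L}\in J_{b(\gamma)},\text{ then }M\text{ decides }\gamma\text{ at horizon }t.\tag{4.3}$$

(i) Choose $n_0$ with $8(1.34)^{-n_0}\le\min_b|J_b|$. By Lemma 4.1, $f^{n_0}(J_b)\supset J_{b'}$ for all words $b,b'$.

For large $t$, all the models $M_\tau$ with $|\tau|\le(3/4)^t$ lie in $\mathcal O$. Their initial points fill a compact interval $J$ whose length is a fixed multiple of $(3/4)^t$. Since $1.34>4/3$, Lemma 4.1 gives $f^{t-L}(J)\supset I_0$ for large $t$. The sets
$$\{\xi\in J:\ f^{t-L+jn_0}(\xi)\in J_{b(\gamma_j)}\ \text{ for }0\le j\le i\},\qquad i=0,1,\dots,$$
are therefore nonempty, compact and nested. Choose $\tau$ so that $\xi_0(\tau)$ lies in all of them, and apply (4.3).

(ii) We use a theorem of Li and Yorke [12]. Let $f$ map a compact interval into itself, with finitely many $C^2$ pieces and $\inf|f'|>1$. Then, for Lebesgue almost every initial point, the set of limit points of the orbit is a nonempty finite union of nondegenerate closed intervals.

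Our $f$ is continuous, so it maps this limit set into itself. By Lemma 4.1 the limit set contains $I_0$. Thus almost every orbit enters each $J_b$ infinitely often.

The models in $\mathcal O$ whose orbit $(\xi_n)$ fails to do so form a Borel set, which meets each line $\{M_\tau\}$ in a null set. When all data other than $c$ are fixed, these lines are parallel. By Fubini's theorem the set is null, and (4.3) completes the proof. ■

**Remark:** This mechanism needs three states. With two states, the sign of $q_n$ determines the sign of $q_{n+1}$, and $\sigma_n$ eventually has period one or two.

## 5. SENSITIVITY OF THE LEADING ERROR TERM

The values $C_\beta$ and $C^t_\beta$ come from finite Linear Programs, so they are piecewise rational functions of the data. The coefficient $\kappa$ of Theorem 2.2 is far less regular.

**Theorem 5.1:** *For each $0<\beta_0\le1$ there is an open set $\mathcal O'$ of three-state models, all satisfying B1 and including one with discount factor $\beta_0$, with the following property. For every $M\in\mathcal O'$, the function $\tau\mapsto\kappa(M_\tau)$ is concave, and its points of nondifferentiability are dense in $\{\tau:M_\tau\in\mathcal O'\}$.*

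**Proof:** Use the base model of Section 4 with $m=1/3$, $\mu=1.99$, a small $\rho$, and any $V\in(0,\bar F)$. Its construction and the derivation of (4.2) are valid for every $\beta_0\in(0,1]$. Let $\mathcal O'$ be an open neighborhood on which B1 and (4.2) hold.

Define $\Lambda(w)$ by $\Phi^nw\to\Lambda(w)\mathbf 1$, so that $\kappa(M_\tau)=\Lambda(w_0+\tau k)$. Since $\Phi$ is monotone and concave, $\Lambda$ is concave. For $\eta\ge0$ we have $\Phi(w-\eta\mathbf e_1)\le\Phi w-p_{\min}\eta\mathbf 1$. Therefore
$$\Lambda(w-\eta\mathbf e_1)\le\Lambda(w)-p_{\min}\eta.\tag{5.1}$$

Take any open interval of $\tau$ on which $M_\tau\in\mathcal O'$. By Lemma 4.1, it contains a point $\tau_0$ with $\xi_n(\tau_0)=0$ for some $n$. Take the least such $n$.

Then $q_j(\tau_0)\ne0$ for $j<n$, so $w_n(\tau)$ is affine near $\tau_0$. Thus $q_n(\tau)=\gamma(\tau-\tau_0)$ near $\tau_0$. Here $\gamma\ne0$, by (4.1), (4.2) and the chain rule. For small $\eta>0$ it follows that
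$$\tfrac12\big[w_{n+1}(\tau_0+\eta)+w_{n+1}(\tau_0-\eta)\big]=w_{n+1}(\tau_0)-\tfrac12|\gamma|\eta\,\mathbf e_1.$$
Concavity of $\Lambda$ and (5.1) now give
$$\tfrac12\big[\kappa(M_{\tau_0+\eta})+\kappa(M_{\tau_0-\eta})\big]\le\kappa(M_{\tau_0})-\tfrac12p_{\min}|\gamma|\eta.$$
So the two one-sided derivatives at $\tau_0$ differ. ■

A semialgebraic function of one variable is differentiable outside a finite set. Hence there is no nonempty open subset of $\mathcal O'$ on which $\kappa$ is the value of a fixed finite Linear Program with coefficients rational in the data.

## 6. HARDNESS UNDER PERTURBATIONS

We first record that, without a constraint, a first action that is insensitive to the data is easy to find. This is a form of the turnpike argument [14, 15].

**Lemma 6.1:** *Fix a rational $\beta<1$. Suppose we are given an unconstrained finite MDP with rational data, a horizon $t$ in binary, and a rational $\eta>0$. Suppose there is an action $a^*$ such that, in every model within distance $\eta$, every optimal policy starts with $a^*$ with probability above $1/2$. Then $a^*$ can be found in polynomial time.*

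**Proof:** By Linear Programming, find the unnormalized infinite horizon value function $W$ and an optimal deterministic stationary policy $g$. Add $\eta$ to the cost of every action not chosen by $g$. This preserves $W$, and each such action now loses at least $\eta$ in the optimality equation.

In the modified model, the $t$-step value function is within $\beta^t\|W\|$ of $W$. So if $2\beta^{t+1}\|W\|<\eta$, the only optimal first action there is that of $g$, and this action is $a^*$. Otherwise $t$ is polynomial in the length of the input, and backward induction finds $a^*$. ■

Our models have only one state with a choice, so the recursion evaluates only one minimum per step. We therefore need a hard problem with a single nonlinear operation. Given $\mathcal S\subset\{1,\dots,R\}$ and bits $Y_{-R},\dots,Y_{-1}$, define
$$Y_n=1\big[\,Y_{n-j}=0\text{ for all }j\in\mathcal S\,\big],\qquad n\ge0.\tag{6.1}$$
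This is the recursion for the losing positions of a subtraction game with prescribed initial values. Althöfer and Bültermann [1] suggested viewing such games as computing devices; see also [13]. The idea of embedding NOR gates in a game of this type appears, in higher dimension, in Fink [11]. We prove the version that we need.

**Lemma 6.2:** *Given $\mathcal S$, the $R$ initial bits, and $T$ in binary, it is PSPACE-hard to determine $Y_T$.*

**Proof:** A *NOR network* is a directed graph without loops whose nodes hold bits. At each step all nodes are updated together, and a node becomes 1 exactly when all its predecessors were 0.

Finding the bit of a given node after a number of steps written in binary is PSPACE-hard. To see this, take a circuit for one step of a polynomial space machine that remains in its halting configuration. Carry each bit together with its complement. Then AND, OR and copying each take two layers of NOR gates, and negation exchanges two wires. Arrange the circuit in layers and identify its output layer with its input layer. The resulting network runs the machine.

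Given a network, add three isolated nodes, called *clocks*, with initial bit 1. They keep that bit forever. Let $K$ be the total number of nodes.

Give the nodes integer labels $\ell_i\ge0$ such that a sum of three labels, with repetitions allowed, determines the three nodes up to order. This can be done greedily. A new label $\ell$ need only avoid the equations
$$k\ell+(\text{a sum of }3-k\text{ old labels})=(\text{a sum of three old labels}),\qquad k=1,2,3,$$
so labels up to $3K^5$ suffice. Put $H=3\max_i\ell_i+1$. Two sums of three labels that are congruent modulo $H$ consist of the same nodes. The same is then true of sums of two labels.

Let $\mathcal S$ consist of two kinds of delays:

(a) $H+\ell_i-\ell_{i'}$, for every edge $i'\to i$;

(b) every $j\in[H,2H)$ that is not congruent modulo $H$ to a difference of two labels, equal labels included.

For $k\ge0$, let $Y_{kH+\ell_i}$ be the bit of node $i$ after $k$ steps. Let $Y_n=0$ at all other $n\ge0$. We claim that this sequence obeys the rule (6.1) for $n\ge2H$.

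First let $n=kH+\ell_i$. If $Y_{n-j}=1$, then $j\equiv\ell_i-\ell_{i'}$ for some node $i'$, so $j$ is not of kind (b). By uniqueness of sums of two labels, a delay of kind (a) has this residue only if it comes from the edge $i'\to i$. For that delay $n-j=(k-1)H+\ell_{i'}$. So (6.1) is exactly the update of node $i$.

Now suppose that $n$ is not congruent to a label. We show that for some clock $o$, the number $n-\ell_o$ is not congruent to a difference of labels. Otherwise, for each clock $o$ we could write
$$n\equiv\ell_o+\ell_{i(o)}-\ell_{i'(o)},$$
and necessarily $i'(o)\notin\{o,i(o)\}$. For distinct clocks $o,\tilde o$, the multisets $\{o,i(o),i'(\tilde o)\}$ and $\{\tilde o,i(\tilde o),i'(o)\}$ would agree. This forces $i'(o)=i'(\tilde o)$, and then $i(o)=\tilde o$. That cannot hold for both choices of $\tilde o$.

So some delay $j$ of kind (b) has $n-j\equiv\ell_o$ for a clock $o$. Then $Y_{n-j}=1$, and (6.1) gives $Y_n=0$, as required.

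Shifting the index by $R=2H$ completes the reduction. ■

**Theorem 6.3:** *Fix a rational $\beta_0\in[1/2,1)$ and $0<\epsilon<1/2$. For every language in PSPACE there is a polynomial time map that sends each input to a rational model $M$, with discount factor $\beta_0$ and $N$ states, and to a horizon $t$ in binary. Every model within distance $N^{-6}$ of $M$ satisfies B1 and has an optimal policy for horizon $t$. In every such model, every optimal policy $u$ satisfies*
$$p_0(u)\ge1-\epsilon\ \text{ if the input is in the language},\qquad p_0(u)\le\epsilon\ \text{ otherwise}.$$

**Proof:** We may take $\epsilon$ rational. PSPACE is closed under complements, so Lemma 6.2 gives an instance of (6.1) with $Y_T=0$ exactly when the input is in the language. By running the machine longer we may assume $T\ge1/\delta$.

Multiply all delays by $L$ and repeat each initial bit $L$ times. The new sequence is $Y_{\lfloor n/L\rfloor}$. Rename it $Y_n$, rename its delays $\mathcal S$, and put $t=L(T+1)$. The bits $Y_{t-1},\dots,Y_{t-L}$ are now all 0 if the input is in the language, and all 1 otherwise. By adding unused initial bits, we may assume that their number $R$ exceeds any required constant. All constants below depend only on $\beta_0$ and $\epsilon$.

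*The model.* Let $N=R+2$, and write vectors of $\mathbb R^{N-1}$ as $(z_1,\dots,z_R,r)$. Let $M$ be the base model with
$$G^0(z,r)=(0,z_1,\dots,z_{R-1},r),\qquad G^1(z,r)=\Big(-r-2\sum_{j\in\mathcal S}z_j,\ z_1,\dots,z_{R-1},r\Big),$$
$$\hat w=(-Y_{-1},\dots,-Y_{-R},1),\qquad \rho=\frac{m(1-m)}{4N^2}.$$
The absolute row sums of $G^a$ are at most $2N$, so $P_{xay}\ge\nu_y/2$. The costs are bounded by an absolute constant, and $M$ is computable in polynomial time.

*The perturbed data.* Consider any model within $\eta=N^{-6}$ of $M$. Its transition probabilities are positive for large $N$. The quantities $g_c,h_c$ are obtained from $W=(\mathrm{Id}-\beta P)^{-1}c(\cdot,0)$ by
$$g_c=(1-\beta)W(1),\qquad h_c=W-W(1)\mathbf 1.$$
The matrix $\beta P$ has moved by $O(N\eta)$ in operator norm, and the inverse has bounded norm. So $g_c,h_c,a_c$ have moved by $O(N^{-5})$. The same holds for $g_d,h_d,a_d$, and hence for $F^*$, $\lambda$ and $w_0$. Thus B2, and with it B1, holds for large $N$.

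Put $\iota=4N\eta/\rho$ and $\chi=6\iota$. These are constant multiples of $N^{-3}$. For large $N$ we therefore have
$$\chi\le\frac1{16R^2},\qquad \|\hat w_0-\hat w\|\le\iota.$$
The perturbed model obeys (3.4) with matrices whose entries differ from those of $G^0,G^1$ by at most $2\eta/\rho$.

*One step of the recursion.* Write $\hat w_n=r_n(\xi_n,1)$ with $\xi_n\in\mathbb R^R$, and define
$$Q(\xi)=-1-2\sum_{j\in\mathcal S}\xi(j),\qquad \Gamma(\xi)=\big(\min(0,Q(\xi)),\,\xi(1),\dots,\xi(R-1)\big).$$
Suppose that $r_n>0$, $\|\xi_n\|\le2$ and $\|\Gamma(\xi_n)\|\le2$. The bound on the matrix entries gives
$$\Big\|\frac{\hat w_{n+1}}{\rho r_n}-\big(\Gamma(\xi_n),1\big)\Big\|\le\iota,\qquad \Big|\frac{q_n}{\rho r_n}-Q(\xi_n)\Big|\le2\iota.\tag{6.2}$$
Dividing by the last coordinate, we obtain
$$0<r_{n+1}\le2\rho r_n,\qquad \|\xi_{n+1}-\Gamma(\xi_n)\|\le\frac{3\iota}{1-\iota}\le\chi.\tag{6.3}$$

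*The errors do not accumulate.* We prove by induction that $r_n>0$ and
$$|\xi_n(j)+Y_{n-j}|\le j\chi+\tfrac18Y_{n-j},\qquad1\le j\le R.\tag{6.4}$$
For $n=0$ this follows from $\|\hat w_0-\hat w\|\le\iota$ by the same division. Also $r_0\le2$.

Assume (6.4) for $n$. Then $\|\xi_n\|\le2$. The indices with $Y_{n-j}=0$ contribute at most $2R^2\chi\le1/8$ to $Q(\xi_n)$ in absolute value. Each index with $Y_{n-j}=1$ has $\xi_n(j)\le-13/16$. By (6.1), therefore,
$$|Q(\xi_n)+1|\le\tfrac18\ \text{ if }Y_n=1,\qquad Q(\xi_n)\ge-1+\tfrac{13}8-\tfrac18=\tfrac12\ \text{ if }Y_n=0.\tag{6.5}$$
In both cases the first coordinate of $\Gamma(\xi_n)$ is within $Y_n/8$ of $-Y_n$, and $\|\Gamma(\xi_n)\|\le2$. Now (6.3) gives (6.4) for $n+1$.

*The first decision.* By (6.2) and (6.5), and since $|Q(\xi_n)|\le5R$, we have for all $n$
$$\sigma_n=Y_n,\qquad \tfrac14\rho r_n\le|q_n|\le6R\rho r_n.$$
With (6.3), this gives $|q_t|\le12R\rho$ and $|q_t|\le48R\rho\,|q_{t-s}|$ for $1\le s\le L$. Since $R\rho=O(1/N)$, condition (3.2) holds for large $N$.

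The word $(\sigma_{t-1},\dots,\sigma_{t-L})$ consists of zeros if the input is in the language, and of ones otherwise. Lemma 3.1 and (3.1) complete the proof. ■

Lemma 6.1 and Theorem 6.3 make the same kind of promise about the data. Under that promise, adding one constraint turns a polynomial time problem into a PSPACE-hard one. We do not claim a matching upper bound.

Theorems 4.2 and 6.3 concern exact optimality, and the cost differences that select the first decision are exponentially small in $t$. They leave intact the nearly optimal policies constructed in [2, 3, 4]. What they rule out is a general strengthening of those approximations to the convergence of the exactly optimal decisions or, unless P = PSPACE, to their computation in polynomial time.
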